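# Antipodal Branches and Saddle-Free Critical Sets of Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the output function of a critical point of a two-layer network can also be computed by a narrower network. Must the critical set representing this function contain a saddle? For softplus, GELU and SiLU in input dimension $d\ge3$, we show that the answer is no. Having $d-1$ spare neurons always forces a saddle. With $d-2$ spare neurons, there is a set of data of positive measure for which the whole critical set consists of nondegenerate local minima, exponentially many up to permutation.

The cause is a family of critical branches on which some input weights are exactly opposite. For generic data with at least about twice as many samples as parameters, a critical point has either no such antipodal pair or at least $d$ of them, and an isolated critical point has none or exactly $d$. We describe these branches by hyperplane arrangements and compute their Hessians. We also determine all analytic non-polynomial activations with $\sigma'(0)\neq0$ for which one spare neuron suffices.

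## 1 Introduction

One explanation for the trainability of neural networks is that redundancy creates escape routes. A network with more neurons than its current output function needs should be able to free one of them at no cost, and then use it to decrease the loss.

Zhang, Zhang and Luo [1] develop this idea for two-layer networks with analytic activation. They describe the critical points representing a given function by splitting the neurons of a reduced network and adding neurons with zero output weight. They conclude that this set contains saddles whenever the function has a narrower representation.

This conclusion needs the narrower representation to be critical as well. That step rests on their Lemma 3.1, according to which pairwise independent neurons are linearly independent. The lemma overlooks activations whose even or odd part is a nonzero polynomial. Softplus, GELU and SiLU are of this kind, since they satisfy $\sigma(z)-\sigma(-z)=z$.

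The extra linear relations require two input weights to be exactly opposite, so one might expect them to be irrelevant for data without symmetry. In this paper we show that they survive at generic data and change the structure of critical sets. Our contributions, stated here for the three activations above, are as follows.

- **(a)** For generic data with enough samples, antipodal pairs at a critical point occur in groups of at least $d$. Together they imitate a linear skip connection. The corresponding critical set is governed by a hyperplane arrangement, and a function with $r$ features has $2^{r-d}\binom rd$ inequivalent narrowest critical representations.
- **(b)** For arbitrary data, $\max\{1,d-1\}$ spare neurons force a saddle. For $d\geq3$ this is sharp on a set of data of positive measure.
- **(c)** We introduce a pairing operator that produces the new branches and determines their Hessians. It applies whenever the even or odd part of $\sigma$ is a non-constant polynomial. For $d\ge3$ and $\sigma'(0)\ne0$, these are exactly the activations for which one spare neuron does not suffice.

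## 2 Related Works

**Critical sets and saddles.** Neuron splitting preserves criticality [2, 3, 4]. Whether a split point is a minimum depends on a $d\times d$ matrix attached to the neuron. This goes back to Fukumizu and Amari [2], and Ding, Li and Sun [5] give a recent, detailed classification. The same matrix appears in our Hessian formula, although our critical points have distinct neurons and do not come from splitting. Our tool for detecting saddles is the argument of [1, Proposition 5.2], which is unaffected by the issue above.

**Symmetries of rectifiers.** The identity $\sigma(z)-\sigma(-z)=z$ is known to give different networks with the same function. See [6, 7] for ReLU, and Martinelli et al. [8] for zero-loss students with smooth activations. The decomposition into an even part and a linear part is also used in [9] to study explicit skip connections. Nearly antipodal neurons have been observed in language models [10]. To our knowledge, it has not been determined which of these equivalent networks are critical at positive loss, or whether exact pairs occur for generic data.

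**Generic landscapes.** Sontag [11] proves generic nondegeneracy for irreducible sigmoidal networks with enough samples. Benning [12, Chapter 8] proves a generic Morse property on non-redundant parameters for analytic activations. We borrow Sontag's dimension count and the normal bundle argument of [13, §6], and apply them to the redundant parameters that those results leave out. Constructing local minima by prescribing the residual is also an existing technique [14].

## 3 Main Results

### 3.1 Preliminaries

Throughout, $\sigma:\mathbb R\to\mathbb R$ is analytic and not a polynomial. For a function $h$ on $\mathbb R$ and $w\in\mathbb R^d$, write $h_w(x)=h(w^Tx)$. The coordinates of $x$ are $x^{(1)},\dots,x^{(d)}$. Given samples $(x_i,y_i)_{i=1}^n$, the network and its loss are
$$g_m(\theta,\cdot)=\sum_{k=1}^m a_k\sigma_{w_k},\qquad R(\theta)=\sum_{i=1}^n\big(g_m(\theta,x_i)-y_i\big)^2,\qquad\theta=(a_k,w_k)_{k=1}^m.$$
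A *saddle* is a critical point that is neither a local minimum nor a local maximum. A critical point is *nondegenerate* if its Hessian is invertible.

Let $f$ be an output function, with residuals $e_i=f(x_i)-y_i$. Write $\langle e,h\rangle=\sum_ie_ih(x_i)$ and
$$\tau_f(w)=\langle e,\sigma_w\rangle,\quad \mathcal M_f=\{\tau_f=0\},\quad \Sigma_f=\{\tau_f=0,\ \nabla\tau_f=0\},\quad H_f=\nabla^2\tau_f .$$
If $\theta$ represents $f$, then $\partial_{a_k}R=2\tau_f(w_k)$ and $\nabla_{w_k}R=2a_k\nabla\tau_f(w_k)$. Hence
$$\theta\text{ is critical}\iff w_k\in\mathcal M_f\text{ for all }k,\text{ and }w_k\in\Sigma_f\text{ whenever }a_k\ne0.\tag{1}$$
Let $\mathcal C_f(m)$ be the set of critical points of width $m$ representing $f$. If $\tau_f\equiv0$, no network of any width has smaller loss than $f$, so we exclude this case.

**Definition 3.1 (minimal and critical width).** We call $f$ a *critical function* if $\tau_f\not\equiv0$ and $\mathcal C_f(m)\ne\emptyset$ for some $m\ge1$. Its *minimal width* $m_0(f)$ is the least number of neurons representing it. Its *critical width* $m_c(f)$ is the least number of neurons with weights in $\Sigma_f$ representing it. A network of width $m$ representing $f$ has $m-m_0(f)$ *spare neurons*.

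**Lemma 3.1 (saddle criterion, after [1]).** *Let $f$ be a critical function and $\theta\in\mathcal C_f(m)$. Suppose one input weight can be moved to any nearby value, with the other parameters adjusted continuously so that the output function remains $f$. Then $\theta$ is a saddle. In particular, $\mathcal C_f(m)$ contains a saddle whenever $m>m_c(f)$.*

Call $u_1,\dots,u_r\in\mathbb R^d$ *separated* if they are nonzero and $u_j\neq\pm u_k$ for $j\ne k$.

**Lemma 3.2 (independence modulo polynomials).** *Let $u_1,\dots,u_r$ be separated. Let $\alpha_j$ be constants, $L_j$ linear forms and $Q_j$ quadratic forms. If $\sum_j(\alpha_j\sigma_{u_j}+L_j\sigma'_{u_j}+Q_j\sigma''_{u_j})$ is a polynomial, then all $\alpha_j,L_j,Q_j$ vanish.*

Both lemmas are proved in Appendix A.1.

**Definition 3.2 (reflective activation).** We call $\sigma$ *reflective* if
$$\sigma(z)-\epsilon\,\sigma(-z)=P(z)\tag{2}$$
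for a sign $\epsilon\in\{\pm1\}$ and a non-constant polynomial $P$. Put $V=\operatorname{span}\{P_w:w\in\mathbb R^d\}$ and $D=\dim V$. We call $\sigma$ *rectifier-type* if $\epsilon=1$ and $P(z)=z$.

The polynomial $P$ is odd if $\epsilon=1$ and even if $\epsilon=-1$. The space $V$ contains the derivatives $x^{(t)}P'_w$, so $D\ge d$. For rectifier-type $\sigma$, it is the space of linear forms, $D=d$ and $\sigma'(0)=1/2$. Softplus, GELU and SiLU are rectifier-type.

Whenever (2) holds for a polynomial $P$, we have
$$c\,\sigma_u+bP_u=(c+b)\,\sigma_u-\epsilon b\,\sigma_{-u},\tag{3}$$
$$\tau_f(w)-\epsilon\,\tau_f(-w)=\langle e,P_w\rangle .\tag{4}$$
Every output function therefore has a *normal form*
$$f=\sum_{j=1}^rc_j\sigma_{u_j}+q,\qquad u_j\text{ separated},\quad c_j\ne0,\quad q\in V+\mathbb R\,\sigma(0).\tag{5}$$
By Lemma 3.2, the set $\{\pm u_j\}$ depends only on $f$, and every representation of $f$ uses $u_j$ or $-u_j$ for each $j$.

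Put $\kappa=0$ if $q\in V$, and $\kappa=1$ otherwise. Then $\kappa=1$ exactly when $\epsilon=1$ and $q(0)\neq0$, and in that case every representation needs a neuron with input weight $0$. For GELU and SiLU, $\kappa$ is always $0$.

Finally, let $a_\theta(w)=\sum_{k:\,w_k=w}a_k$. An *antipodal pair* of $\theta$ is a set $\{v,-v\}$ with $v\ne0$ and $a_\theta(v)a_\theta(-v)\ne0$. It is *pure* if $v\notin\{\pm u_j\}$. A pure pair contributes a multiple of $P_v$ to $f$. By Lemma 3.2, every $v\notin\{0,\pm u_j\}$ with $a_\theta(v)\neq0$ belongs to a pure pair.

### 3.2 Illustration of Main Results

We begin with an example that can be checked by hand. Take $d=3$ and the rectifier-type activation $\sigma(z)=z/2+\cosh z$. Let $s>0$ satisfy $\cosh s=2$, and let $u_t$ be $s$ times the $t$-th unit vector. With $v=2(u_1+u_2+u_3)$, the function
$$f=\sum_{t=1}^3\big(3\sigma_{u_t}-2\sigma_{-u_t}\big)=\sigma_{u_1}+\sigma_{u_2}+\sigma_{u_3}+\sigma_v-\sigma_{-v}$$
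has a representation $\theta$ of width six and another of width five.

Put $C_t=\cosh w^{(t)}-1\geq0$ and $G=\{-2,\dots,2\}^3$. Define numbers $k_x=k_{-x}$ by expanding
$$E(w)=(C_1+C_2+C_3-1)^2+C_1C_2+C_1C_3+C_2C_3=\sum_{x\in G}k_x\exp(w^Tx).$$
Use the inputs $x\in G$ with labels $f(x)+\eta k_x$, where $\eta>0$. Then $\tau_f=-\eta E$, so
$$\mathcal M_f=\Sigma_f=\{\pm u_1,\pm u_2,\pm u_3\}.$$
The six corresponding neurons are linearly independent. By (1), $\mathcal C_f(6)$ consists of the permutations of $\theta$. For small $\eta$ these are nondegenerate local minima (Appendix A.2). So the network has a spare neuron, yet its critical set has no saddle.

The example is symmetric, but its three antipodal pairs remain exact under every small perturbation of the data. The general picture is as follows.

**Theorem 3.1 (antipodal branches, informal).** *Let $\sigma$ be rectifier-type, and take generic data with enough samples. A critical point has either no antipodal pair or at least $d$ of them. In the second case, the narrowest critical representations of its output function correspond to the vertices of a hyperplane arrangement. Each additional neuron raises by one the dimension of the faces that can be reached.*

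Here is the reason for the gap. By (4), a single pair forces the $d$ equations $\sum_ie_ix_i=0$. By (3), each pair supplies only one free coefficient with which to satisfy them. Thus $d$ pairs are needed, and further pairs create flat directions. See Theorems 5.1 and 5.2.

**Theorem 3.2 (existence of saddles, informal).** *Let $\sigma$ be rectifier-type and $d\ge3$. Every nonempty critical set with at least $d-1$ spare neurons contains a saddle. For a set of data of positive measure, some critical set with $d-2$ spare neurons contains only nondegenerate local minima.*

This summarizes Theorems 5.3 and 5.4.

## 4 A Criticality Preserving Operator

Let $\sigma$ be reflective. We compare our model with the *skip network*
$$\tilde g(\xi,\cdot)=\sum_{j=1}^rc_j\sigma_{u_j}+q,\qquad \xi=(c,u,q)\in\mathbb R^r\times\mathbb R^{rd}\times V,$$
in which $q$ is a free parameter. Its squared loss is denoted by $\tilde R$.

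**Definition 4.1 (pairing operator).** Suppose the $u_j$ are separated and all $c_j\ne0$. Let $b\in\mathbb R^r$ satisfy $\sum_jb_jP_{u_j}=q$. Define $\pi_b(\xi)$ to be the network with neurons
$$(c_j+b_j,\ u_j),\qquad(-\epsilon b_j,\ -u_j),\qquad 1\le j\le r,$$
omitting those with zero output weight. Its antipodal pairs are indexed by
$$B(b)=\{j:b_j\notin\{0,-c_j\}\},$$
and its width is $r+|B(b)|$.

**Proposition 4.1 (properties of the pairing operator).** *Let $f=\tilde g(\xi,\cdot)$ and $B=B(b)$.*

- *(a) (output function) The network $\pi_b(\xi)$ represents $f$.*
- *(b) (criticality) If $\nabla\tilde R(\xi)=0$, then all $\pm u_j$ lie in $\Sigma_f$, and $\pi_b(\xi)$ is critical.*
- *(c) (Hessian) If in addition $\{P_{u_j}\}_{j\in B}$ spans $V$, then the Hessian of $R$ at $\pi_b(\xi)$ is congruent to*
$$\nabla^2\tilde R(\xi)\ \oplus\ \bigoplus_{j\in B}\lambda_jH_f(u_j)\ \oplus\ 0_{|B|-D},\qquad\lambda_j=-\frac{b_j(b_j+c_j)}{c_j}.$$

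*Proof.* See Appendix A.2. ∎

The neurons of $\pi_b(\xi)$ are pairwise independent and have nonzero output weights. The critical reduction operator of [1] therefore leaves this point unchanged.

## 5 Geometry and Saddles of Antipodal Branches

We first identify the critical functions that occur for generic data and describe their critical sets. We then determine when these sets contain saddles.

### 5.1 Geometry of Critical Sets

**Theorem 5.1 (dichotomy).** *Let $\sigma$ be reflective with $\sigma'(0)\ne0$. Let $K\ge1$ and*
$$n>(K+2)(2d+1)+D.\tag{6}$$
*For almost every choice of inputs, and then almost every choice of labels, the output function $f$ of every critical point of width at most $K$ is a critical function of one of two types.*

- *(I) (unpaired) We have $f=\sum_{j=1}^rc_j\sigma_{u_j}$ with all $c_j\neq0$, and $\Sigma_f=\{u_1,\dots,u_r\}$ is separated. The critical point $(c_j,u_j)_{j=1}^r$ is nondegenerate.*
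- *(II) (paired) In the normal form (5), we have $r\ge D$ and $\Sigma_f\setminus\{0\}=\{\pm u_1,\dots,\pm u_r\}$. Any $D$ of the $P_{u_j}$ form a basis of $V$. Every point $b$ of*
$$\mathcal A_f=\Big\{b\in\mathbb R^r:\sum_jb_jP_{u_j}=q-\kappa\,q(0)\Big\}$$
*satisfies $|B(b)|\ge D$. If $\kappa=0$, then $(c,u,q)$ is a nondegenerate critical point of $\tilde R$.*

*In both cases every $H_f(u_j)$ is invertible, and $0\in\Sigma_f$ is possible only if $P$ is odd.*

*Proof.* See Appendix A.3. ∎

For type (I), the critical set has the form described in [1]. For type (II), consider the arrangement cut out by the equations $b_j=0$ and $b_j=-c_j$ in the $(r-D)$-dimensional affine space $\mathcal A_f$. Its *$k$-skeleton* is the union of its faces of dimension at most $k$. Put
$$b(\theta)=\big(-\epsilon\,a_\theta(-u_j)\big)_{j=1}^r.$$
This map forgets the order of the neurons, how they are split, and the neurons that contribute nothing.

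**Theorem 5.2 (arrangement geometry).** *Let $f$ be of type (II). Then $m_c(f)=r+D+\kappa$, and every critical point representing $f$, at any width, has at least $D$ antipodal pairs. Moreover:*

- *(a) Up to permutation, $\mathcal C_f(m_c(f))$ has exactly $2^{r-D}\binom rD$ points.*
- *(b) For $0\le k\le r-D$, the map $\theta\mapsto b(\theta)$ sends $\mathcal C_f(m_c(f)+k)$ onto the $k$-skeleton. This skeleton is a union of $2^{r-D-k}\binom r{D+k}$ affine $k$-planes, and is homotopy equivalent to a (possibly trivial) wedge of $k$-spheres.*

**Corollary 5.1 (number of pairs).** *For data as in Theorem 5.1, let $\theta$ be a critical point of width at most $K$ with $p$ antipodal pairs.*

- *(a) Either $p=0$ or $p\ge D$. If $\theta$ is an isolated critical point, then $p\in\{0,D\}$.*
- *(b) If its output weights are nonzero and its input weights are distinct and nonzero, then its Hessian has nullity $\max\{0,p-D\}$.*
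- *(c) If $\sigma$ is rectifier-type, $d\ge3$ and $p>0$, then $\theta$ is not a global minimum.*

*Proof.* See Appendix A.4 for both statements. ∎

**Remark 5.1.** Type (II) occurs in ordinary noisy teacher–student problems. Take a teacher with nonzero output weights and separated $u_1,\dots,u_r$ such that the $P_{u_j}$ span $V$. Assume (6) with $K=r+D$, and take generic inputs. By Step 1 of Appendix A.3, the skip network has an injective Jacobian at the teacher. Its zero-loss minimum is therefore nondegenerate and persists under small label noise. By Proposition 4.1, almost every small noise vector gives a function of type (II) near the teacher.

### 5.2 Existence and Absence of Saddles

**Theorem 5.3 (saddle-free critical sets).** *Let $\sigma$ be reflective with $\sigma'(0)\ne0$. Let $r\ge D$ and $m=r+D$. Suppose that (6) holds with $K=m$ and that $n\ge r\binom{d+2}2+D$. For almost every choice of inputs, there is a nonempty open set of labels, almost all of which admit a critical function $f$ with the following properties.*

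- *(a) Up to permutation, $\mathcal C_f(m)$ has exactly $2^{r-D}\binom rD$ points. Each is a nondegenerate local minimum with exactly $D$ antipodal pairs.*
- *(b) We have $m-m_0(f)\ge d-2$.*
- *(c) For $D<p\le r$, the set $\mathcal C_f(r+p)$ contains a $(p-D)$-dimensional family of local minima. They have exactly $p$ antipodal pairs, nonzero output weights, and distinct nonzero input weights.*

*Proof.* See Appendix A.5. ∎

A nondegenerate minimum attracts an open set under gradient flow. So for these data, training from Gaussian initialization converges to exactly antipodal weights with positive probability.

Part (c) also shows that every number of pairs allowed by Corollary 5.1 occurs. On the parameters considered in Corollary 5.1(b), and with enough samples, the loss is generically Morse precisely for widths up to $2D+1$.

**Theorem 5.4 (spare neurons that force a saddle).** *For arbitrary samples, let $f$ be a critical function with $\mathcal C_f(m)\ne\emptyset$. Then $\mathcal C_f(m)$ contains a saddle in each of the following cases.*

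- *(a) The activation is not reflective, and $m-m_0(f)\ge1$.*
- *(b) The activation is rectifier-type, and $m-m_0(f)\ge\max\{1,d-1\}$.*

*Proof.* See Appendix A.6. ∎

Combining the last two theorems answers the question in the abstract.

**Corollary 5.2 (classification).** *Let $d\ge3$ and $\sigma'(0)\ne0$. One spare neuron forces a saddle in every nonempty critical set, for all data, if and only if $\sigma$ is not reflective. For softplus, GELU and SiLU, the number of spare neurons needed is exactly $d-1$.*

## 6 Conclusion

For smooth rectifiers, the width needed to represent a function can be smaller than the width needed to represent it at a critical point. The difference comes from groups of antipodal neurons that act as a skip connection and persist under perturbation of the data. They give one function exponentially many isolated critical representations, and they can absorb up to $d-2$ spare neurons without producing a saddle.

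Theorem 5.4 holds for all sample sizes. The dichotomy is proved only under (6), and we do not know whether it extends to all critical points of overparameterized networks. As in [1], our networks have no biases. Biases introduce a family of constant neurons that requires a separate analysis.

## References

1. L. Zhang, Y. Zhang, T. Luo. Geometry of critical sets and existence of saddle branches for two-layer neural networks. arXiv:2405.17501, 2024.
2. K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
3. B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. ICML, 2021.
4. Y. Zhang, Z. Zhang, T. Luo, Z.-Q. J. Xu. Embedding principle of loss landscape of deep neural networks. NeurIPS, 2021.
5. T. Ding, D. Li, R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.
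6. H. Petzka, M. Trimmel, C. Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. Northern Lights Deep Learning Workshop, 2020.
7. S. Dereich, S. Kassing. On minimal representations of shallow ReLU networks. *Neural Networks* 148, 2022.
8. F. Martinelli, B. Şimşek, W. Gerstner, J. Brea. Expand-and-Cluster: parameter recovery of neural networks. ICML, 2024.
9. J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
10. W. Gurnee et al. Universal neurons in GPT2 language models. arXiv:2401.12181, 2024.
11. E. D. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Advances in Computational Mathematics* 5, 1996.
12. F. Benning. A distributional view of high dimensional optimization. arXiv:2507.16315, 2025.
13. J. Milnor. *Morse Theory*. Princeton University Press, 1963.
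14. T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.

## A Appendix

### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* The function $\tau_f$ is analytic and nonzero, so $\mathcal M_f$ has empty interior. Moving the given weight off $\mathcal M_f$ produces non-critical points arbitrarily close to $\theta$ with the same loss. Arbitrarily close to each of these are points of larger loss and points of smaller loss. Hence $\theta$ is a saddle.

If $m>m_c(f)$, take a representation of width $m_c(f)$ with weights in $\Sigma_f$. Add neurons with zero output weight and input weight in the nonempty set $\mathcal M_f$. The result is critical by (1), and the added input weights can be moved freely. ∎

*Proof of Lemma 3.2.* Write $\sigma(z)=\sum_k\gamma_kz^k$ near $0$. Infinitely many $\gamma_k$ are nonzero. Fix $x$ in the dense open set where the numbers $t_j=u_j^Tx$ are nonzero and have distinct absolute values. The Taylor term of degree $k$ of the given sum, evaluated at $x$, is
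$$\gamma_k\sum_jp_j(k)\,t_j^k,\qquad p_j(k)=\alpha_j+k\frac{L_j(x)}{t_j}+k(k-1)\frac{Q_j(x)}{t_j^2}.$$
So $\sum_jp_j(k)t_j^k=0$ for infinitely many $k$. If some polynomial $p_j$ were nonzero, the nonzero one with largest $|t_j|$ would dominate the sum as $k\to\infty$, a contradiction. Thus $\alpha_j=L_j(x)=Q_j(x)=0$ on a dense set of $x$. ∎

### A.2 Proof of Proposition 4.1 and Verification of the Example

Part (a) is identity (3).

For (b), criticality in $c_j$ and $u_j$ gives $u_j\in\Sigma_f$, and criticality in $q$ gives $e\perp V$. By (4), $\Sigma_f=-\Sigma_f$. Now apply (1).

For (c), we introduce coordinates near $\pi_b(\xi)$. For $j\notin B$, write the neuron as $(c_j,u_j)$ or $(\epsilon c_j,-u_j)$. Its function is $c_j\sigma_{u_j}$ or $c_j\sigma_{u_j}-c_jP_{u_j}$, respectively. Let $I$ index the neurons of the second kind.

For $j\in B$, write the two neurons as $(c_j+b_j,w_j^+)$ and $(-\epsilon b_j,-w_j^-)$, where
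$$w_j^+=u_j+\frac{b_j}{c_j}\delta_j,\qquad w_j^-=u_j+\frac{c_j+b_j}{c_j}\delta_j .$$
This is an invertible change of variables, since $\delta_j=w_j^--w_j^+$. The pair computes $(c_j+b_j)\sigma_{w_j^+}-b_j\sigma_{w_j^-}+b_jP_{w_j^-}$. Expanding the first two terms in $\delta_j$, the linear terms cancel and we obtain
$$c_j\sigma_{u_j}+b_jP_{w_j^-}+\tfrac12\lambda_j(\delta_j^Tx)^2\sigma''_{u_j}+O(|\delta_j|^3).$$

The polynomial terms add up to
$$q=\sum_{j\in B}b_jP_{w_j^-}-\sum_{j\in I}c_jP_{u_j}.$$
By the spanning hypothesis and the inverse function theorem, $q$ can replace $D$ of the coordinates $b_j$. Our coordinates are now $\xi$, the $\delta_j$, and the remaining $|B|-D$ numbers $b_j$. Up to terms of order three,
$$R=\tilde R(\xi)+\sum_{j\in B}\lambda_j\,\delta_j^TH_f(u_j)\,\delta_j,$$
with $\lambda_j$ and $H_f(u_j)$ evaluated at the base point. At a critical point, a change of coordinates changes the Hessian by a congruence. This proves (c). ∎

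*The example in Section 3.2.* Here $c_t=1$ and $b_t=2$, so $\lambda_t=-6$. The point $\xi$ is critical because $u_t\in\Sigma_f$ and $\sum_xk_xx=0$. Also $H_f(u_1)=-\eta\operatorname{diag}(6,1,1)$, and similarly for $u_2,u_3$. Thus every $\lambda_tH_f(u_t)$ is positive definite.

It remains to show that the Jacobian of the skip network is injective, since then $\nabla^2\tilde R(\xi)\succ0$ for small $\eta$. Its 15 columns span the same space as the restrictions to $G$ of
$$x^{(t)},\qquad \cosh(sx^{(t)}),\qquad x^{(t')}\sinh(sx^{(t)}).$$
We check independence separately in each parity class under sign changes of the coordinates.

- Each $x^{(t)}$ is alone in its class.
- The functions $x^{(2)}\sinh(sx^{(1)})$ and $x^{(1)}\sinh(sx^{(2)})$ have ratio $1$ at $(1,1,0)$ and ratio $2$ at $(2,1,0)$. The other classes with $t\ne t'$ are the same.
- In a relation $\sum_t[\alpha_t\cosh(sx^{(t)})+\beta_tx^{(t)}\sinh(sx^{(t)})]=0$ on $G$, each summand is constant. Evaluating at $0,1,2$ gives $\alpha_t=2\alpha_t+\sqrt3\beta_t=7\alpha_t+8\sqrt3\beta_t$, so $\alpha_t=\beta_t=0$.

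By Proposition 4.1(c), $\theta$ is a nondegenerate local minimum.

### A.3 Proof of Theorem 5.1

**Step 1: choice of inputs.** Let $W$ be the sum of $V$ and the space of affine functions. Consider the functions
$$h=\sum_{j=1}^{K+1}\big(\alpha_j\sigma_{u_j}+L_j\sigma'_{u_j}\big)+q+(v^Tx)^2\sigma''_{u_1},\tag{7}$$
where the $u_j$ are separated, the $L_j$ are linear forms, $q\in W$, and $(\alpha,L,q,v)\ne0$. None is identically zero, by Lemma 3.2. Their parameters form an open set of dimension $N\le(K+2)(2d+1)+D<n$.

We claim that for almost every $(x_1,\dots,x_n)$, no such $h$ vanishes at all the $x_i$. If $h(x_i)=0$, analyticity gives a multi-index $\beta_i$ with
$$\partial^{\beta_i}h(x_i)=0,\qquad\nabla\partial^{\beta_i}h(x_i)\ne0.$$
For fixed $\beta_1,\dots,\beta_n$, these conditions define a submanifold of dimension $N+nd-n<nd$ in the space of parameters and inputs. Its projection to the inputs is null. There are countably many choices of the $\beta_i$, which proves the claim.

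Fix such inputs, and identify a function with its vector of values in $\mathbb R^n$. The claim also covers sums (7) with fewer than $K+1$ weights.

**Step 2: choice of labels.** Fix $0\le l\le r\le K+1$ and $\nu\in\{0,1\}$. Let $U$ be the open set of separated tuples $u=(u_1,\dots,u_r)$ for which $P_{u_1},\dots,P_{u_l}$, together with the constant $1$ if $\nu=1$, are linearly independent. Let $S(u)$ be the span of these polynomials, and put
$$J(u)=S(u)+\operatorname{span}\{\sigma_{u_j},\ x^{(t)}\sigma'_{u_j}:j\le r,\ t\le d\}\subset\mathbb R^n.$$
By Step 1, $\dim J(u)=l+\nu+r(d+1)$ and $J(u)\cap W=S(u)$. Therefore
$$\mathcal N=\{(u,c,q,e):u\in U,\ c\in\mathbb R^r,\ q\in S(u),\ e\perp J(u)\}$$
is a smooth vector bundle over $U$ of total dimension
$$rd+r+(l+\nu)+\big(n-\dim J(u)\big)=n.$$
Define $Y:\mathcal N\to\mathbb R^n$ by $Y=\sum_jc_j\sigma_{u_j}+q-e$. We claim that each of the following conditions defines a null subset of $\mathcal N$.

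- **(N1)** Some $c_j$ is zero; or $\nu=1$ and $q\in\operatorname{span}\{P_{u_j}:j\le l\}$.
- **(N2)** One of the polynomials $x^{(t)}$ or $x^{(t)}P'_{u_j}$ is orthogonal to $e$ but is not in $S(u)$.
- **(N3)** We have $l\ge1$, and all $x^{(t)}P'_{u_j}$ with $j\le l$ lie in $S(u)$, but $V\not\subset S(u)$.
- **(N4)** Some $D$ of the $P_{u_j}$ are linearly dependent.
- **(N5)** We have $l=D$, and $q+\sum_{j\in I}c_jP_{u_j}\in\operatorname{span}\{P_{u_j}:j\in B\}+\nu\mathbb R$ for some index sets $I,B$ with $|B|<D$.
- **(N6)** Some matrix $H_j(e)=\sum_ie_i\sigma''(u_j^Tx_i)x_ix_i^T$ is singular.

For fixed $u$, conditions (N1), (N2) and (N5) define finite unions of proper subspaces of the fiber. For (N2) this uses $J(u)\cap W=S(u)$. Condition (N4) is a proper algebraic condition on $u$, because the $P_w$ span $V$.

For (N3), the inclusions $x^{(t)}P'_{u_j}\in S(u)$ amount to the vanishing of minors that are polynomial in $u$. They therefore hold either on a null set or on all of $U$. In the latter case, all partial derivatives of our basis of $S(u)$ lie in $S(u)$, so $S(u)$ is locally constant. It then contains $P_w$ for an open set of $w$, hence all of $V$, and (N3) is empty.

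For (N6), fix $u$ and $j$, and choose $e^0\perp J(u)$ maximizing the rank of $H_j(e^0)$. Suppose $v\ne0$ lies in its kernel. By Step 1, $(v^Tx)^2\sigma''_{u_j}\notin J(u)$. So some $e^1\perp J(u)$ has $v^TH_j(e^1)v\ne0$. Restrict the quadratic form $H_j(e^0+\eta e^1)$ to $\operatorname{im}H_j(e^0)\oplus\mathbb Rv$. Its determinant there is $C\eta+O(\eta^2)$ with $C\ne0$, contradicting maximality of the rank. Hence $\det H_j$ is a nonzero polynomial on $J(u)^\perp$, and the claim follows.

A smooth map between $n$-dimensional manifolds sends null sets to null sets. We discard the images under $Y$ of (N1)–(N6) and, by Sard's theorem, the critical values of $Y$. Doing so for all $(r,l,\nu)$ removes a null set of labels.

**Step 3: the two types.** Fix a remaining label vector $y$, and a critical point $\theta$ of width at most $K$ with output function $f$. Choose a separated family $u_1,\dots,u_r\in\Sigma_f$, with $r\le K+1$, such that every nonzero $w_k$ with $a_k\ne0$ is among the $\pm u_j$. By (1), such a family exists with $r\le K$.

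Reorder it so that $-u_1,\dots,-u_l\in\Sigma_f$ and $P_{u_1},\dots,P_{u_l}$ is a basis of $\operatorname{span}\{P_{u_j}:-u_j\in\Sigma_f\}$. Put $\nu=1$ if $0\in\Sigma_f$ and the constant $\sigma(0)$ is outside this span. Otherwise put $\nu=0$.

By (3), $f=\sum_jc_j\sigma_{u_j}+q$ with $q\in S(u)$. By (4) and its gradient, the residual $e$ is orthogonal to $P_{u_j}$ and $x^{(t)}P'_{u_j}$ for $j\le l$. If $\nu=1$, it is also orthogonal to $1$. Hence $e\perp J(u)$, and $(u,c,q,e)\in Y^{-1}(y)$. This point satisfies none of (N1)–(N6).

By (N1), all $c_j\ne0$. Now take a family with $r\le K$. A point of $\Sigma_f$ outside $\{0,\pm u_j\}$ could be appended to it with coefficient zero, contradicting (N1). So $\Sigma_f\subset\{0,\pm u_j\}$, and in particular $\tau_f\not\equiv0$. By (N6), every $H_f(u_j)$ is invertible.

If $0\in\Sigma_f$, then $\sigma'(0)\ne0$ gives $e\perp x^{(t)}$. By (N2), $x^{(t)}\in S(u)$. This forces $l\geq1$ and $P$ to be odd.

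Suppose $l=0$. Then $0\notin\Sigma_f$, and no $-u_j$ lies in $\Sigma_f$, because $P_{u_j}\ne0$. Also $q=0$. This is type (I).

Suppose $l\ge1$. Then (N2) and (N3) give $V\subset S(u)$. If $\nu=1$, then $P$ is odd and $1\notin V$. For either value of $\nu$ we conclude that $l=D$, and (N1) gives $\nu=\kappa$. Since $e\perp V$, identity (4) shows that all $\pm u_j$ lie in $\Sigma_f$. By (N4), any $D$ of the $P_{u_j}$ form a basis. A point $b\in\mathcal A_f$ with $|B(b)|<D$ would give (N5) with $I=\{j:b_j=-c_j\}$. This is type (II).

**Step 4: nondegeneracy.** In type (II) with $\kappa=0$, the Jacobian of the skip network is injective with image $J(u)$. Near our point, $\mathcal N$ is therefore identified with the transversally defined manifold
$$\{(\xi,y):\nabla_\xi\tilde R(\xi;y)=0\},$$
and $Y$ with the projection to $y$. Under this identification, the kernel of $dY$ is the kernel of $\nabla_\xi^2\tilde R$. It is zero because $y$ is a regular value. The same argument without $q$ treats type (I). ∎

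### A.4 Proofs of Theorem 5.2 and Corollary 5.1

*Proof of Theorem 5.2.* Let $\theta\in\mathcal C_f(m)$ and $b=b(\theta)$. By (1), (3) and Lemma 3.2,
$$a_\theta(u_j)=c_j+b_j,\qquad\sum_jb_jP_{u_j}+a_\theta(0)\sigma(0)=q.$$
We can have $a_\theta(0)\ne0$ only if $P$ is odd, and then the constant term separates from the rest. Thus $b\in\mathcal A_f$. The point $\theta$ has $|B(b)|\ge D$ antipodal pairs and at least $r+|B(b)|+\kappa$ neurons.

Conversely, let $b\in\mathcal A_f$. Identity (3), with one neuron of input weight $0$ if $\kappa=1$, represents $f$ by exactly $r+|B(b)|+\kappa$ neurons with weights in $\Sigma_f$. We may add neurons with zero output weight. Hence the image of $\mathcal C_f(r+D+\kappa+k)$ is
$$\{b\in\mathcal A_f:|B(b)|\le D+k\}.$$

Choose $B$ of size $D+k$, and a value $b_j\in\{0,-c_j\}$ for each $j\notin B$. Since any $D$ of the $P_{u_j}$ form a basis, these choices define a $k$-plane in $\mathcal A_f$. A general point of this plane has $B(b)=B$. For $k=0$ this follows from $|B(b)|\ge D$. For $k\ge1$, each $b_j$ with $j\in B$ is non-constant on the plane.

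So the $2^{r-D-k}\binom r{D+k}$ planes are distinct, and their union is the $k$-skeleton. For $k=0$, the vector $b$ determines $\theta$ up to permutation. This gives the value of $m_c(f)$ and part (a).

For the homotopy type we use the standard retraction onto the bounded faces. No closed face contains a line, because no coordinate changes sign on it. An unbounded polyhedron without lines is homeomorphic to a closed half-space, so it deformation retracts onto its relative boundary. Applying this to the unbounded faces in order of decreasing dimension retracts the $k$-skeleton onto the $k$-skeleton of the complex of bounded faces.

The case $k=r-D$ shows that this complex is contractible. The $k$-skeleton of a contractible finite cell complex is homotopy equivalent to a wedge of $k$-spheres. ∎

*Proof of Corollary 5.1.* Type (I) gives $p=0$, and type (II) gives $p\ge D$. If $p>D$, we can move $b(\theta)$ within its face by changing only output weights. This preserves criticality, so $\theta$ is not isolated. This proves (a).

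In (b), a point of type (I) is nondegenerate by Theorem 5.1. A point of type (II) has $\kappa=0$ and is a permutation of some $\pi_b(\xi)$. In Proposition 4.1(c), all blocks except the zero block are invertible by Theorem 5.1.

In (c), one additional pair represents the linear part of $q$. Thus $m_0(f)\le r+\kappa+2<m_c(f)$. Adding to a minimal representation a neuron with input weight outside $\mathcal M_f$, and a small output weight of suitable sign, decreases the loss. ∎

### A.5 Proof of Theorem 5.3

**Step 1: choice of the function.** Fix $v_0\ne0$. The $d$ polynomials $x^{(t)}P'_{v_0}\in V$ are independent. Choose separated $u_1,\dots,u_r$ such that:

- any $D$ of the $P_{u_j}$ form a basis of $V$;
- $P_{u_1},\dots,P_{u_{D-d}}$ complete the $x^{(t)}P'_{v_0}$ to a basis of $V$.

Each requirement excludes only a proper algebraic set. The map
$$(v,\beta)\mapsto P_v+\sum_{j\le D-d}\beta_jP_{u_j}$$
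is a diffeomorphism from a neighborhood of $(v_0,0)$ onto an open subset of $V$. In that subset, choose $q_0$ with no zero coordinate in any of the bases formed from the $P_{u_j}$.

Put $c_j=1$, $q=Tq_0$ and $\xi^*=(c,u,q)$. For large $T$, the following hold.

- **(i)** Whenever $|B|=D$, $b_j\in\{0,-c_j\}$ for $j\notin B$, and $\sum_jb_jP_{u_j}=q$, we have $|b_j|>c_j>0$ for all $j\in B$.
- **(ii)** For some $v$, the polynomial $q$ is a linear combination of $P_v,P_{u_1},\dots,P_{u_{D-d}}$.

Both properties hold for all $\xi$ near $\xi^*$, the first by continuity and the second by the implicit function theorem.

**Step 2: choice of the labels.** Consider the functions $\sigma_{u_j}$, $x^{(t)}\sigma'_{u_j}$ and $x^{(t)}x^{(t')}\sigma''_{u_j}$ for $t\le t'$, together with a basis of $V$. By Lemma 3.2, these $r\binom{d+2}2+D\le n$ analytic functions are independent. Their value vectors are therefore independent for almost every choice of inputs. Fix such inputs for which Theorem 5.1 also holds.

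There is then $e^*\in\mathbb R^n$, orthogonal to $V$ and to all $\sigma_{u_j}$ and $x^{(t)}\sigma'_{u_j}$, with
$$\sum_ie_i^*\sigma''(u_j^Tx_i)\,x_ix_i^T=-I_d\qquad(1\le j\le r).$$
For the labels $y_i^*=\tilde g(\xi^*,x_i)-\eta e_i^*$, the point $\xi^*$ is critical for $\tilde R$. Its Hessian is twice the Gram matrix of an injective Jacobian, plus $O(\eta)$. Fix $\eta>0$ small enough that it is positive definite.

By the implicit function theorem, every $y$ in an open neighborhood $\Omega$ of $y^*$ has a critical point $\xi(y)$ near $\xi^*$. Let $f=\tilde g(\xi(y),\cdot)$. After shrinking $\Omega$, the point $\xi(y)$ has all the properties in Step 1, and
$$\nabla^2\tilde R(\xi(y))\succ0,\qquad H_f(u_j)\prec0\quad(1\le j\le r).$$

**Step 3: the critical set.** For every $b$ as in (i), we have $\lambda_j<0$ for $j\in B$. By Proposition 4.1, $\pi_b(\xi(y))$ is a nondegenerate local minimum of width $m$ with $D$ antipodal pairs. For almost every $y\in\Omega$, Theorem 5.1 applies, and $f$ is of type (II) with $\kappa=0$. By Theorem 5.2, these minima and their permutations exhaust $\mathcal C_f(m)$. This proves (a).

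By (ii) and (3), $f$ has a representation with at most $r+(D-d)+2=m-d+2$ neurons. This proves (b).

For (c), take one of the $(p-D)$-planes in Theorem 5.2, with index set $B$. Each $b_j$ with $j\in B$ is non-constant on it. So on a nonempty open subset of the plane, $|b_j|>c_j$ for all $j\in B$. There the points $\pi_b(\xi(y))$ form a $(p-D)$-dimensional manifold of critical points. By Proposition 4.1(c), the Hessian is positive semidefinite with nullity $p-D$. It is thus positive definite transversally to the manifold, and these points are local minima by the Morse–Bott lemma. ∎

### A.6 Proof of Theorem 5.4

Suppose that $m>m_0(f)$ and that $\mathcal C_f(m)$ contains a point $\theta$ but no saddle. We derive a contradiction in case (a), and the bound $m\le m_0(f)+d-2$ in case (b).

By Lemma 3.1, $m=m_c(f)$. Hence all output weights of $\theta$ are nonzero, and all its input weights lie in $\Sigma_f$. Its neurons are linearly independent, since moving the output weights along a linear relation would eliminate one of them. Let $\theta'$ be a representation of minimal width. Since $m_0(f)<m_c(f)$, it has an input weight outside $\Sigma_f$.

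**Case 1: neither the even nor the odd part of $\sigma$ is a nonzero polynomial.** If both parts are non-polynomial, apply Lemma 3.2 to each of them. This shows that the nonzero functions $\sigma_w$, for distinct $w$, are linearly independent. If $\sigma$ is even or odd, the same holds after identifying $w$ with $-w$. In either situation, a representation by independent neurons with nonzero output weights has minimal width. This contradicts $m>m_0(f)$.

In the remaining cases, (2) holds with $P$ a nonzero constant or with $P(z)=z$. Use the normal form (5). If $\theta$ had no antipodal pair and no zero input weight, we would have $m=r\le m_0(f)$. So $\Sigma_f$ contains both $w$ and $-w$ for some $w$, possibly $w=0$.

Evaluate (4) at this $w$ if $P$ is constant, or its gradient if $P(z)=z$. In both cases we get $e\perp V$. Thus $\Sigma_f=-\Sigma_f$, and all $\pm u_j$ lie in $\Sigma_f$.

**Case 2: $P$ is a nonzero constant.** The network $\theta'$ has a weight outside $\{\pm u_j\}$, so $m_0(f)\ge r+1$.

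A pure pair $\{v,-v\}$ computes a constant independent of $v$. By Lemma 3.1, $\theta$ has no pure pair. The span of each antipodal pair contains the constants, and so does the span of a neuron with input weight $0$. By independence, $\theta$ has at most one of these in total. Hence $m\le r+1$, a contradiction. Cases 1 and 2 prove (a).

**Case 3: $\sigma$ is rectifier-type.** Every representation of $f$ satisfies $a(0)\sigma(0)=q(0)$, where $a(0)$ is its total output weight at $0$. Both $\theta$ and $\theta'$ have independent neurons, so each has a zero input weight exactly when $\kappa=1$. In that case $0\in\Sigma_f$. The weight of $\theta'$ outside $\Sigma_f$ is therefore not in $\{0,\pm u_j\}$, and it belongs to a pure pair. Hence
$$m_0(f)\ge r+\kappa+2.$$

Let $\theta$ have $k$ pure pairs and $l$ other pairs, so that $m=r+\kappa+l+2k$. The span of a pair $\{v,-v\}$ contains the linear form $v^Tx$. Independence of the neurons then implies that the $l+k$ paired directions are linearly independent, so $l+k\le d$. Two further configurations are excluded by Lemma 3.1.

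- Suppose $k\ge2$. Two pure pairs contribute $(a_1v_1+a_2v_2)^Tx$. Any small change of $v_1$ can be compensated by a small change of $v_2$.
- Suppose $k=1$ and $l=d-1$. The paired directions form a basis of $\mathbb R^d$, and still do after a small change of the pure direction. By (3), a small change of the output weights restores $f$.

So either $k=0$ and $l\le d$, or $k=1$ and $l\le d-2$. In both cases $l+2k\le d$, and
$$m\le r+\kappa+d\le m_0(f)+d-2.$$
This proves (b). ∎
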